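# EXACT MINIMAX RISK AND SHARP ADAPTATION IN THE NOISY CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $\mathbb R$ is to be recovered from $2n$ noisy values of $f\star g$ on a regular grid of $[-T,T]$. The kernel $g$ is known and ordinary smooth of order $\gamma$. Over Sobolev-Hermite classes of regularity $s$, we determine the minimax quadratic risk, with its exact constant, whenever $T\to\infty$ and $T/n\to0$. It is given by a constrained Pinsker formula in the time-frequency plane and has order $(T/n)^{s/(s+\gamma+1)}+T^{-2s}$. One estimator, which does not depend on the class, attains this Gaussian benchmark for any error distribution with finite variance. Compared with the adaptive bounds of Sacko (2022), the logarithmic factor, the sub-Gaussian assumption and the assumption on the Gram matrix disappear, and the condition $s+\gamma\geqslant17/6$ becomes $s+\gamma>1/2$. We also compute the optimal $T$. It yields the rate $n^{-2s/(2s+2\gamma+3)}$, which no other fixed design can improve.

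**Key words:** Deconvolution; Hermite functions; Pinsker constant; Sharp adaptation; Stein shrinkage

**AMS Classification:** 62G08 - 62G20 - 62C20

## 1. Introduction

Suppose that we observe
$$y_k=h(x_k)+\varepsilon_k,\qquad h=f\star g,\qquad x_k=kT/n,\qquad k=-n,\dots,n-1. \tag{1}$$
The $\varepsilon_k$ are i.i.d. and centered, with known variance $\sigma^2\in(0,\infty)$. The kernel $g$ is known and its Fourier transform decays like $|u|^{-\gamma}$. The goal is to estimate $f$ in $\mathbb L^2(\mathbb R)$. Such data arise in fluorescence spectroscopy and in contrast enhanced imaging.

Rice and Rosenblatt (1983) treat functions on a compact interval. Abramovich et al. (2013) and Comte et al. (2017) treat functions on the half-line. On the whole line, Birke et al. (2010) and Hildebrandt et al. (2013) study kernel estimators on expanding grids.

The closest work is Sacko (2022), who fits $h$ by least squares on the first $m$ Hermite functions, deconvolves the fit, and selects $m$ from the data. His Theorems 3.7 and 4.3 bound the risk by a multiple of
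$$\inf_m\Big(m^{-s}+\lambda\,\frac{T\log n}{n}\,m^{\gamma+1}\Big)+\frac{\log n}{n}. \tag{2}$$
They require that $f$ has regularity $s$, that $h$ has Sobolev-Hermite regularity $s+\gamma\geqslant17/6$, and that the errors are sub-Gaussian. They also require his Assumption (A0), which bounds the inverse empirical Gram matrices by $\lambda$. With $T$ and $\lambda$ treated as constants, (2) gives the rate $(n/\log n)^{-s/(s+\gamma+1)}$. No lower bound for $f$ is given there. Moreover, (A0) forces $m\leqslant8\lambda^2T^2$ (see Appendix B), so the role of $T$ has to be clarified.

Exact constants go back to Pinsker (1980). They are attained adaptively by blockwise shrinkage when the operator and the ellipsoid are diagonal in the same basis, see Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2002). Recently, Allard and Bölcskei (2026) expressed Pinsker's constant on $\mathbb R^d$ as a phase-space integral, for a known ellipsoid observed directly in white noise on the whole space. Pathak et al. (2024) give a variational formula, sharp up to a universal factor, for general linear observations of a known ellipsoid. In Model (1), the convolution, the regularity constraints and the restriction to $[-T,T]$ have no common eigenbasis. To our knowledge, neither the minimax rate nor the constant was known.

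Our results are the following.

- Under the same kernel assumption as Sacko (2022), one estimator has risk at most $C\{(T/n)^{s/(s+\gamma+1)}+T^{-2s}\}$ on both of his classes, for all $n$ and $T$. Only a finite variance and $s+\gamma>1/2$ are needed (Theorem 3.2).
- Under a smoothness condition on the Fourier transform of $g$, we find the exact asymptotic minimax risk, and the same estimator attains it. The regularity assumption on $h$ can then be dropped too. This is our main result (Theorem 4.1).
- We compute the best $T$, and show that no design achieves the rate $(n/\log n)^{-s/(s+\gamma+1)}$ (Corollary 4.2 and Proposition 4.3).

Several tools are borrowed. The estimator combines a quadratic partition of unity (Daubechies et al. (1986)) with a penalized Stein rule (Cavalier and Tsybakov (2002)). Its blocks have polylogarithmic size, in the spirit of Cai (1999). Time-frequency blocks were used for denoising by Yu et al. (2008). The lower bound uses a prior localized on small intervals, as in Golubev and Nussbaum (1990), and the van Trees argument (Gill and Levit (1995)).

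Section 2 sets the framework. Section 3 defines the estimator and gives an oracle inequality and the rate. Section 4 contains the exact risk and its consequences. Proofs are in Section 5, and technical lemmas are proved in the Appendix.

## 2. Framework

**2.1. Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2$ or $\ell^2$, and $\phi^*(u)=\int e^{\mathrm iux}\phi(x)dx$. We set
$$\delta=T/n,\qquad N=\min(T^2,1/\delta).$$
Unless stated otherwise, limits are taken as $N\to\infty$, that is, $T\to\infty$ and $T/n\to0$. They are uniform in $(n,T)$ and in $f$ over the class considered. The notation $O(N^{-\infty})$ means $O(N^{-A})$ for every $A$. Remainders and the constants $c,C>0$ may depend on $g$, the class and the error distribution.

**2.2. The Hermite basis.** Let $(\varphi_k)_{k\geqslant0}$ be the orthonormal Hermite functions and $a_k(\phi)=\langle\phi,\varphi_k\rangle$. With $A_\pm=u\mp\partial_u$, we have
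$$\varphi_k^*=\sqrt{2\pi}\,\mathrm i^k\varphi_k,\qquad A_-\varphi_k=\sqrt{2k}\,\varphi_{k-1},\qquad A_+\varphi_k=\sqrt{2k+2}\,\varphi_{k+1}.$$
Consequently, for every integer $j\geqslant0$,
$$\|A_-^j\phi^*\|^2\leqslant2\pi\sum_k(2k)^j|a_k(\phi)|^2,\qquad \|A_+^j\phi^*\|^2\geqslant2\pi\sum_k(2k+2)^j|a_k(\phi)|^2. \tag{3}$$
We use the first inequality for finite Hermite sums. The second holds when $\phi^*$ is $C^j$ with rapidly decreasing derivatives, by integration by parts and Bessel's inequality. Finally, for $t>0$,
$$\int(1+u^2)^t|\phi^*|^2\leqslant C_t\sum_k(k+1)^t|a_k(\phi)|^2. \tag{4}$$
This follows from $2u=A_++A_-$ for integer $t$, and then from Theorem C.1.

**2.3. Assumptions and regularity spaces.** Let $s>0$ and $\gamma\geqslant0$. Throughout, $s+\gamma>1/2$. The kernel $g$ is a real integrable function, or more generally a finite signed measure. The Dirac mass, with $\gamma=0$, gives ordinary regression. We consider two assumptions.

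**(H1)** For all $u$, $\ c(1+u^2)^\gamma\leqslant|g^*(u)|^{-2}\leqslant C(1+u^2)^\gamma$.

**(H2)** The function $1/g^*$ has $\lfloor s\rfloor+1$ continuous derivatives, each bounded by $C(1+u^2)^{\gamma/2}$.

(H1) is Assumption (A3) of Sacko (2022). Both assumptions hold for the Laplace, Gamma and symmetric Gamma kernels, which are his examples. Together they imply that $\log|g^*|$ is Lipschitz. Define
$$Q_1(f)=\int(1+u^2)^s|f^*|^2,\qquad Q_2(f)=\sum_kk^s|a_k(f)|^2,\qquad Q_3(f)=\sum_kk^{s+\gamma}|a_k(f\star g)|^2.$$

**Definition 2.1.** *Let $I\subset\{1,2,3\}$ contain $2$ or $3$, and let $L_0$ and $(L_i)_{i\in I}$ be positive. We denote by $\mathcal F$ the set of real functions $f$ such that $\|f\|^2\leqslant L_0$ and $Q_i(f)\leqslant L_i$ for all $i\in I$.*

The classes in Theorems 3.7 and 4.3 of Sacko (2022) correspond to $I=\{1,3\}$ and $I=\{2,3\}$. They are bounded in $\mathbb L^2$, so a large $L_0$ is no restriction. For the second class, this is because $\varphi_0\star g$ is not a multiple of $\varphi_0$ when $g$ is a function. The choice $I=\{2\}$ gives a Sobolev-Hermite ball with no condition on $h$.

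By (H1) and (4), the elements of $\mathcal F$ satisfy, with $\alpha=s+\gamma$ and some constant $H$,
$$\int(1+u^2)^\alpha|h^*|^2\leqslant H. \tag{5}$$
Since $\alpha>1/2$, $h^*$ is integrable, $h$ is continuous and $\|h\|_\infty\leqslant C$. Our condition on $s+\gamma$ is thus the Sobolev embedding condition that gives a meaning to $h(x_k)$.

## 3. Fourier-Stein approach for the estimation of $f$

**3.1. Estimation procedure.** Set $q=\max(1,\lceil\log N\rceil)$ and
$$\omega=2\pi/q,\quad w=q^{11},\quad d=q^{10},\quad M=q^2\delta^{-1/2},\quad \tau_0^2=\sigma^2\delta d,\quad \tau=(1+1/q)\tau_0.$$
Let $J_j=[jw,(j+1)w)$. We divide the plane into the *cells* $B=J_j\times[l\omega,(l+1)\omega)$, also written $B=(j,l)\in\mathbb Z^2$. Each has area $2\pi d$.

Fix a real $C^\infty$ function $\psi$, supported in $[-1,1]$, with $\sum_l\psi^2(\cdot-l)=1$. Let $u_l=(l+\frac12)\omega$ and $\psi_l(u)=\psi((u-u_l)/\omega)$, and define $K_l$ by $K_l^*=\psi_l$. The set $\mathcal A$ of *active* cells is given by
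$$|u_l|\leqslant N,\qquad J_j\subset[-X,X],\qquad\text{where } X=\min\{N,(1-1/q)T\}.$$

We clip the data, setting $\widetilde y_k=\max(-M,\min(y_k,M))$. For $B\in\mathcal A$, we then filter and shrink:
$$Y_B(x)=\mathbb 1_{J_j}(x)\,\delta\sum_{k=-n}^{n-1}\widetilde y_kK_l(x-x_k),\qquad \widehat\theta_B=\Big(1-\frac{\tau^2}{\|Y_B\|^2}\Big)_+Y_B.$$
The estimator is
$$\widehat f(x)=\operatorname{Re}\frac1{2\pi}\int\frac{e^{-\mathrm iux}}{g^*(u)}\sum_{B=(j,l)\in\mathcal A}\psi_l(u)\,\widehat\theta_B^*(u)\,du. \tag{6}$$
It does not depend on $s$, $I$ or the radii. The powers of $q$ are chosen to simplify the proofs and are not calibrated for small samples.

**3.2. Risk bound.** For $B=(j,l)$, define
$$\theta_B=\mathbb 1_{J_j}\,(K_l\star h),\qquad \Delta_B=\sup_{|u-u_l|\leqslant\omega}|g^*(u)|^{-2}.$$

**Proposition 3.1.** *Assume (H1), and let $\alpha>1/2$ and $H>0$. Uniformly over real $f\in\mathbb L^2(\mathbb R)$ satisfying (5),*
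$$\mathbb E\|\widehat f-f\|^2\leqslant(1+o(1))\sum_{B\in\mathcal A}\Delta_B\min_{0\leqslant\lambda\leqslant1}\big\{(1-\lambda)^2\|\theta_B\|^2+\lambda^2\tau_0^2\big\}+\sum_{B\notin\mathcal A}\Delta_B\|\theta_B\|^2+O(N^{-\infty}). \tag{7}$$

Bias and variance are therefore balanced separately in each active cell, with leading constant one.

**3.3. Rate of convergence.**

**Theorem 3.2.** *Assume (H1). If $3\notin I$, assume also (H2). Then, for all $n\geqslant1$ and $T>0$,*
$$\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2\leqslant C\Big\{\Big(\frac Tn\Big)^{\frac s{s+\gamma+1}}+T^{-2s}\Big\}. \tag{8}$$

The term $T^{-2s}$ is already implicit in (2). Indeed, (A0) forces $m\leqslant8\lambda^2T^2$, so (2) is at least of order $(T\log n/n)^{s/(s+\gamma+1)}+T^{-2s}$.

## 4. Exact minimax risk

**4.1. Main result.** Let $\mathcal R_{n,T}=\inf_{\widetilde f}\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|^2$ be the minimax risk over all estimators when the errors are $\mathcal N(0,\sigma^2)$. To $Q_1,Q_2,Q_3$ we associate the following functions of $(x,u)$:
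$$b_1=2\pi(1+u^2)^s,\qquad b_2=\Big(\frac{x^2+u^2}2\Big)^s,\qquad b_3=|g^*(u)|^2\Big(\frac{x^2+u^2}2\Big)^{s+\gamma}.$$
For $\mu\in[0,\infty)^I$, put $b_\mu=\sum_{i\in I}\mu_ib_i$ and
$$V(\mu)=\frac{\sigma^2T}{2\pi n}\iint_{\mathbb R^2}\frac{\big(1-\sqrt{b_\mu(x,u)}\big)_+^2}{|g^*(u)|^2}\,dx\,du.$$
We call $\mu$ *admissible* if $b_\mu(T,u)\geqslant1$ for all $u$, and define
$$\mathcal P_{n,T}=\inf_{\mu\text{ admissible}}\Big\{\sum_{i\in I}\mu_iL_i+V(\mu)\Big\}. \tag{9}$$

**Theorem 4.1.** *Assume (H1) and (H2), and let $T\to\infty$ and $T/n\to0$. Then*
$$\mathcal R_{n,T}\sim\mathcal P_{n,T}\asymp(T/n)^{\frac s{s+\gamma+1}}+T^{-2s}.$$
*Moreover, for every centered error distribution with variance $\sigma^2$, the estimator (6) satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2\leqslant(1+o(1))\,\mathcal P_{n,T}.$$

The function $(1-\sqrt{b_\mu})_+$ is a Pinsker filter in the time-frequency plane. Admissibility means that it vanishes where there are no data. Since $\widehat f$ does not depend on $\mathcal F$, it is sharp minimax on all these classes at once.

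**4.2. Explicit constants and choice of $T$.**

**Corollary 4.2.** *Assume (H1), (H2) and $|u|^\gamma|g^*(u)|\to c_g$ as $|u|\to\infty$. Let $I=\{2\}$, $L=L_2$ and*
$$\kappa=\frac{2^\gamma s^2\,\Gamma(\gamma+\frac12)}{c_g^2\sqrt\pi\,\Gamma(\gamma+2)\,(s+\gamma+1)(s+2\gamma+2)}.$$

*(i) If $T\to\infty$ and $T/n\to0$, then*
$$\mathcal R_{n,T}\sim\min_{0<m\leqslant T^2/2}\Big\{Lm^{-s}+\kappa\,\sigma^2\frac Tn\,m^{\gamma+1}\Big\}. \tag{10}$$

*(ii) As $n\to\infty$,*
$$\inf_{T>0}\mathcal R_{n,T}\sim\frac{2s+2\gamma+3}{2\gamma+3}\,L\,m_n^{-s},\qquad m_n=\Big(\frac{\sqrt2\,sLn}{(2\gamma+3)\kappa\sigma^2}\Big)^{\frac2{2s+2\gamma+3}},$$
*and $\widehat f$ attains this value asymptotically when $T=\sqrt{2m_n}$.*

Formula (10) is the exact counterpart of (2). When $g$ is the Dirac mass and the constraint on $m$ is inactive, it gives the one-dimensional constant in Theorem 4 of Allard and Bölcskei (2026), at squared noise level $\sigma^2T/n$.

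**4.3. Bounded windows and other designs.**

**Proposition 4.3.** *Assume (H1). If $2\in I$, assume also (H2).*

*(i) For all $n$ and $T$, $\ \mathcal R_{n,T}\geqslant c\min\{1,(T/n)^{s/(s+\gamma+1)}+T^{-2s}\}$.*

*(ii) Replace the $x_k$ by any $2n$ deterministic real points. For large $n$, the Gaussian minimax risk over $\mathcal F$ is at least $c\,n^{-2s/(2s+2\gamma+3)}$, uniformly in the design.*

In particular, no estimator is uniformly consistent when $T$ is fixed. Theorem 4.1 covers every sequence $(n,T)$ along which uniform consistency is possible.

## 5. Proofs

Unless stated otherwise, $N$ is large. Set
$$\rho=\min\big(T,\delta^{-1/(2s+2\gamma+2)}\big),\qquad r=\sqrt\rho.$$
The rate in (8) is of order $\rho^{-2s}$, and
$$\delta\rho^{2\gamma+2}\leqslant\rho^{-2s},\qquad N^{1/(2s+2\gamma+2)}\leqslant\rho\leqslant\sqrt N.$$
Hence $O(N^{-\infty})=o(\rho^{-2s})$, and every power of $q$ is negligible compared with every positive power of $r$.

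A cell is *central* if it meets the disc $\{|z|<r\}$ of $\mathbb R^2$, and *remote* otherwise. Let $R_B=\sup_{z\in B}|z|$. Central cells satisfy $R_B\leqslant2r$. Comparing areas gives, for $R\geqslant1$,
$$\sum_{B:\,R_B\leqslant R}\Delta_B\tau_0^2\leqslant C\delta R^{2\gamma+2}. \tag{11}$$
For $R=2r$, this is $o(\rho^{-2s})$.

Let $\underline b_i(B)$ and $\overline b_i(B)$ be the infimum and supremum of $b_i$ on $B$. We have $w=o(r)$ and $\omega\to0$. So, under (H1) and (H2), uniformly over the cells,
$$\Delta_B|g^*(u)|^2=1+o(1)\ \text{ for }|u-u_l|\leqslant\omega,\qquad \overline b_i(B)\sim\underline b_i(B)\ \text{ for remote }B. \tag{12}$$
Finally, each $b_i$ is even in $x$ and in $u$, is nondecreasing in $|x|$, and satisfies
$$b_i(tx,u)\geqslant t^{2s+2\gamma}\,b_i(x,u),\qquad 0\leqslant t\leqslant1. \tag{13}$$

### 5.1. Proofs of Section 3

The two following lemmas are proved in Appendix A.

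**Lemma 5.1.** *In a real Hilbert space, let $Y=\theta+\xi$, where $\theta$ is deterministic and $\mathbb E\|\xi\|^2<\infty$. Then $\widehat\theta=(1-\tau^2/\|Y\|^2)_+Y$ satisfies*
$$\mathbb E\|\widehat\theta-\theta\|^2\leqslant\frac{\tau^2\|\theta\|^2}{\tau^2+\|\theta\|^2}\Big(2-\frac{\mathbb E\|\xi\|^2}{\tau^2}+\frac4\tau\sup_{\|e\|=1}\mathbb E|\langle\xi,e\rangle|\Big)+5\,\mathbb E\big[\|\xi\|^2\mathbb 1_{\|\xi\|>\tau}\big].$$

**Lemma 5.2.** *The following bounds hold uniformly over $\mathcal F$.*

*(i) Under the assumptions of Theorem 3.2, $\ \sum_{B\text{ remote}}R_B^{2s}\Delta_B\|\theta_B\|^2\leqslant C$.*

*(ii) Under (H1) and (H2), $\ \sum_{B\text{ remote}}\overline b_i(B)\Delta_B\|\theta_B\|^2\leqslant L_i+o(1)$ for each $i\in I$.*

*Proof of Proposition 3.1.*

*Step 1: reduction to one cell.* Put $\widehat\theta_B=0$ for $B\notin\mathcal A$, and $E_l=\sum_j(\widehat\theta_{(j,l)}-\theta_{(j,l)})$. Since $\sum_l\psi_l^2=1$, the function $\widehat f-f$ is the real part of the inverse Fourier transform of $\sum_l\psi_lE_l^*/g^*$. By the Cauchy-Schwarz inequality,
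$$\Big|\sum_l\psi_l(u)E_l^*(u)\Big|^2\leqslant\sum_l\mathbb 1_{|u-u_l|\leqslant\omega}|E_l^*(u)|^2.$$
The $J_j$ are disjoint, so Plancherel's formula gives
$$\|\widehat f-f\|^2\leqslant\sum_B\Delta_B\|\widehat\theta_B-\theta_B\|^2. \tag{14}$$

*Step 2: the sampled kernels.* Fix $B=(j,l)\in\mathcal A$. For all $k\in\mathbb Z$, let $x_k=k\delta$ and $G_k=\delta\mathbb 1_{J_j}K_l(\cdot-x_k)$. Let $\mathcal K=\{-n,\dots,n-1\}$.

Parseval's formula for Fourier series shows that $\delta\sum_k|\phi(x_k)|^2=\|\phi\|^2$ when $\phi^*$ is supported in an interval of length $2\pi/\delta$. We apply this to $y\mapsto K_l(x-y)$ and to $y\mapsto\int_{J_j}K_l(x-y)\overline{e(x)}dx$, for $e\in\mathbb L^2$. As $\|K_l\|^2=1/q$ and $|\psi_l|\leqslant1$, we obtain
$$\sum_{k\in\mathbb Z}\|G_k\|^2=\delta d,\qquad\sum_{k\in\mathbb Z}|\langle G_k,e\rangle|^2\leqslant\delta\|e\|^2,\qquad\|G_k\|\leqslant\delta q^{-1/2}. \tag{15}$$

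Next, $|K_l(x)|\leqslant C_A\,\omega(1+\omega|x|)^{-A}$ for every $A$. For $x\in J_j$ and $k\notin\mathcal K$, we have $\omega|x-x_k|\geqslant\omega T/q\geqslant\sqrt N/q^2$. Therefore, uniformly in $x$,
$$\sum_{k\in\mathbb Z}|G_k(x)|\leqslant C,\qquad\sum_{k\notin\mathcal K}|G_k(x)|=O(N^{-\infty}),\qquad\sum_{k\notin\mathcal K}\|G_k\|^2=\delta\,O(N^{-\infty}). \tag{16}$$

*Step 3: deterministic errors.* Write $Y_B=\theta_B+S+U+Z$, where
$$S=-\sum_{k\notin\mathcal K}h(x_k)G_k,\qquad Z=\sum_{k\in\mathcal K}(\widetilde y_k-\mathbb E\widetilde y_k)G_k,$$
$$U=\Big(\sum_{k\in\mathbb Z}h(x_k)G_k-\theta_B\Big)+\sum_{k\in\mathcal K}\big(\mathbb E\widetilde y_k-h(x_k)\big)G_k.$$
By (16), $\|S\|=O(N^{-\infty})$.

Let $P(u)=\sum_{m\in\mathbb Z}h^*(u+2\pi m/\delta)$. The Cauchy-Schwarz inequality, (5) and $2\alpha>1$ give
$$\int_{|u|\leqslant\pi/\delta}|P-h^*|^2\leqslant C\delta^{2\alpha}\leqslant C\delta.$$
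The Fourier coefficients of $P$ are the $\delta h(x_k)$, so $\delta\sum_kh(x_k)K_l(\cdot-x_k)$ has Fourier transform $\psi_lP$. The support of $\psi_l$ lies in $[-\pi/\delta,\pi/\delta]$. Hence the first part of $U$ has squared norm at most $C\delta$.

Since $\|h\|_\infty\leqslant M/2$, we have
$$|\widetilde y_k-y_k|\leqslant|\varepsilon_k|\mathbb 1_{|\varepsilon_k|>M/2}. \tag{17}$$
Thus $|\mathbb E\widetilde y_k-h(x_k)|\leqslant2\sigma^2/M$. By (16), the second part of $U$ has squared norm at most $Cw/M^2=C\delta q^7$. Altogether,
$$\|U\|\leqslant Cq^{-3/2}\tau_0.$$

*Step 4: the random term.* Clipping is 1-Lipschitz, so $\operatorname{Var}(\widetilde y_k)\leqslant\sigma^2$. By (17), $\operatorname{Var}(\widetilde y_k)\to\sigma^2$ uniformly. From (15) and (16),
$$(1-o(1))\tau_0^2\leqslant\mathbb E\|Z\|^2\leqslant\tau_0^2,\qquad\sup_{\|e\|=1}\mathbb E|\langle Z,e\rangle|^2\leqslant q^{-10}\tau_0^2.$$
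Each summand of $Z$ has norm at most $2M\delta q^{-1/2}\leqslant Cq^{-7/2}\tau_0$. For $t\geqslant1/(2q)$, Theorem C.2 yields
$$\mathbb P\big(\|Z\|\geqslant(1+t)\tau_0\big)\leqslant\exp\Big(-\frac{cq^{7/2}t^2}{1+t}\Big)\leqslant\exp\big(-cq^{5/2}t/3\big).$$
Let $\xi=U+Z$. If $\|\xi\|>\tau$, then $\|Z\|>(1+1/(2q))\tau_0$. Integrating the tail bound, and using $\tau_0\to0$, we get
$$\mathbb E\big[\|\xi\|^2\mathbb 1_{\|\xi\|>\tau}\big]\leqslant C\tau_0^2e^{-cq^{3/2}}=O(N^{-\infty}).$$
We also have $\mathbb E\|\xi\|^2\geqslant(1-o(1))\tau^2$ and $\sup_{\|e\|=1}\mathbb E|\langle\xi,e\rangle|=o(\tau)$.

*Step 5: conclusion.* Let $\Phi(t)=t\tau_0/\sqrt{t^2+\tau_0^2}$. Lemma 5.1, with $\theta=\theta_B+S$ and the scalar product $\operatorname{Re}\langle\cdot,\cdot\rangle$, gives
$$\mathbb E\|\widehat\theta_B-\theta_B-S\|^2\leqslant(1+o(1))\,\Phi^2(\|\theta_B+S\|)+O(N^{-\infty}).$$
The function $\Phi$ is 1-Lipschitz and bounded by $\tau_0\leqslant1$. So $S$ can be removed from both sides at the cost of $O(N^{-\infty})$. The minimum in (7) equals $\Phi^2(\|\theta_B\|)$. All bounds are uniform in $B\in\mathcal A$, and $\sum_{B\in\mathcal A}\Delta_B\leqslant CN^{2\gamma+2}$. Inserting them in (14) gives (7). □

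*Proof of Theorem 3.2.* Cells with $R_B\leqslant\rho/2$ are active. We take $\lambda=1$ for them in (7), and by (11) they contribute at most $C\rho^{-2s}$. The other cells are remote. We take $\lambda=0$ for those that are active, and by Lemma 5.2 (i) the total contribution is at most $C\rho^{-2s}$. This proves (8) for $N$ larger than some $N_0$.

For $N\leqslant N_0$, the right-hand side of (8) is bounded below, so it suffices to bound the risk by a constant. If $N<1$, then $\mathcal A$ is empty and $\widehat f=0$. If $1\leqslant N\leqslant N_0$, then $\delta\leqslant1$ and the first bound in (16) still holds. Hence $\mathbb E\|\widehat f\|^2\leqslant\sum_{B\in\mathcal A}\Delta_B\mathbb E\|Y_B\|^2\leqslant C$. □

### 5.2. Proofs of Section 4

*Proof of Theorem 4.1.* We first check that
$$\mathcal P_{n,T}\geqslant c\rho^{-2s}. \tag{18}$$
For $R\geqslant1$, each $b_i$ is at most $CR^{2s}$ on $[R,2R]^2$. With $R=T$, admissibility gives $\sum_i\mu_i\geqslant cT^{-2s}$. Now take $R=\delta^{-1/(2s+2\gamma+2)}$. Either $\sum_i\mu_i\geqslant cR^{-2s}$, or $b_\mu\leqslant1/4$ on the square. In the second case, $V(\mu)\geqslant c\delta R^{2\gamma+2}=cR^{-2s}$. This proves (18).

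Terms $o(\rho^{-2s})$ are therefore negligible compared with $\mathcal P_{n,T}$. Once $\mathcal R_{n,T}\sim\mathcal P_{n,T}$ is proved, the order of $\mathcal P_{n,T}$ follows from (18) and Theorem 3.2.

**Upper bound.** Let $\mu$ be admissible and $\overline b(B)=\sum_i\mu_i\overline b_i(B)$. We split the cells in (7) into four groups.

(a) Central cells are active. With $\lambda=1$, they contribute $o(\rho^{-2s})$ by (11).

(b) For remote active cells, take $\lambda=(1-\overline b(B)^{1/2})_+$. Then $(1-\lambda)^2\leqslant\overline b(B)$, and $\lambda\leqslant(1-\sqrt{b_\mu})_+$ on $B$. Since $\tau_0^2=\sigma^2\delta\operatorname{area}(B)/(2\pi)$, (12) shows that the terms $\Delta_B\lambda^2\tau_0^2$ sum to at most $(1+o(1))V(\mu)$.

(c) Inactive cells with $R_B\geqslant N$ contribute at most $CN^{-2s}=o(\rho^{-2s})$, by Lemma 5.2 (i).

(d) Any other inactive cell contains a point with $|x|>(1-1/q)T$. By (13) and admissibility, $\overline b(B)\geqslant1-o(1)$.

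Collecting the terms and applying Lemma 5.2 (ii), we obtain
$$\begin{aligned}\mathbb E\|\widehat f-f\|^2&\leqslant(1+o(1))\Big\{\sum_{B\text{ remote}}\overline b(B)\Delta_B\|\theta_B\|^2+V(\mu)\Big\}+o(\rho^{-2s})\\&\leqslant(1+o(1))\Big\{\sum_i\mu_iL_i+V(\mu)\Big\}+o(\rho^{-2s}).\end{aligned}$$
The remainders do not depend on $\mu$, so we may take the infimum.

**Lower bound.** Fix $\eta\in(0,1)$ and a nonzero $C^\infty$ function $\chi$, compactly supported in $(0,1)$, with $0\leqslant\chi\leqslant1$. Constants may now depend on $\eta$ and $\chi$. For $\nu=(j,m)\in\mathbb Z^2$, set
$$v_m=\frac{2\pi(m+\frac12)}w,\qquad z_\nu=(jw,v_m),\qquad e_\nu(x)=w^{-1/2}\chi(x/w-j)\,e^{-\mathrm iv_m(x-jw)}.$$
Each cell contains exactly $d$ points $z_\nu$. With $\bar\nu=(j,-m-1)$, we have $e_{\bar\nu}=\overline{e_\nu}$. Replacing $\chi$ by $\mathbb 1_{[0,1)}$ would give an orthonormal system. Since $0\leqslant\chi\leqslant1$, it follows that
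$$\sum_\nu|\langle\phi,e_\nu\rangle|^2\leqslant\|\phi\|^2,\qquad\Big\|\sum_\nu\beta_\nu e_\nu\Big\|\leqslant\|\beta\|. \tag{19}$$
For a finitely supported complex sequence $\beta$, define $f_\beta$ by
$$f_\beta\star g=\sum_\nu\beta_\nu\,g^*(v_m)\,e_\nu.$$
This function is real if $\beta_{\bar\nu}=\overline{\beta_\nu}$ for all $\nu$. The next lemma is proved in Appendix A.

**Lemma 5.3.** *Assume (H1) and (H2). Uniformly over finitely supported $\beta$ that vanish when $|z_\nu|<r$,*
$$\Big\|f_\beta-\sum_\nu\beta_\nu e_\nu\Big\|\leqslant\frac Cw\|\beta\|,\qquad Q_i(f_\beta)\leqslant(1+o(1))\sum_\nu b_i(z_\nu)|\beta_\nu|^2,\quad i=1,2,3.$$

*Step 1: a prior carried by $\mathcal F$.* Let $\mathcal C$ be a finite set of remote cells with $l\geqslant0$. Let $(t_B)_{B\in\mathcal C}$ satisfy
$$t_B\geqslant0,\qquad\sum_{B\in\mathcal C}\underline b_i(B)\,t_B\leqslant L_i\quad\text{for } i\in I. \tag{20}$$
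In Steps 1 and 2 we discard the cells with $t_B=0$. For $z_\nu\in B\in\mathcal C$, let the $\beta_\nu$ be independent circular complex Gaussian variables with
$$\mathbb E|\beta_\nu|^2=\pi_\nu:=(1-\eta)\,t_B/(2d).$$
Put $\beta_{\bar\nu}=\overline{\beta_\nu}$, and set all other coefficients to zero. By Lemma 5.3 and (12),
$$Q_i(f_\beta)\leqslant(1+o(1))(1-\eta)\sum_B\underline b_i(B)\,t_BW_B,$$
where each $W_B$ is an average of $d$ independent standard exponential variables.

By Jensen's inequality, the Laplace transform of a convex combination of the $W_B$ is at most that of one $W_B$. Chernoff's bound then shows that, outside an event of probability at most $3e^{-cd}$, the last sum is at most $(1+\eta)L_i$ for all $i\in I$. In that case $Q_i(f_\beta)\leqslant L_i$. We then also have $\|f_\beta\|^2\leqslant C\|\beta\|^2\leqslant Cr^{-2s}\leqslant L_0$, because $\underline b_2,\underline b_3\geqslant cr^{2s}$ on remote cells. The same lower bound and (20) give $\sum_Bt_B\leqslant C$. Therefore
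$$\mathbb P(f_\beta\notin\mathcal F)=O(N^{-\infty}),\qquad\mathbb E\|f_\beta\|^4\leqslant C.$$

By projection, it suffices to consider real estimators with $\|\widetilde f\|^2\leqslant L_0$. For these, the Cauchy-Schwarz inequality shows that the maximal risk over $\mathcal F$ is at least the Bayes risk $\mathbb E\|\widetilde f-f_\beta\|^2$ minus $O(N^{-\infty})$.

*Step 2: the Bayes risk.* Let $\ell$ be the logarithm of the joint density of the data and the free coefficients. For $z_\nu\in B\in\mathcal C$, let $\partial_\nu=\frac12(\partial_{\operatorname{Re}\beta_\nu}-\mathrm i\,\partial_{\operatorname{Im}\beta_\nu})$. Then
$$\partial_\nu\ell=-\frac{\overline{\beta_\nu}}{\pi_\nu}+\frac{g^*(v_m)}{\sigma^2}\sum_{k\in\mathcal K}\varepsilon_ke_\nu(x_k),$$
so that
$$\mathbb E|\partial_\nu\ell|^2=\frac1{\pi_\nu}+\mathcal I_\nu,\qquad\mathcal I_\nu:=\frac{|g^*(v_m)|^2}{\sigma^2}\sum_{k\in\mathcal K}|e_\nu(x_k)|^2.$$
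The derivative $\partial_\nu f_\beta$ is the function associated with the unit sequence at $\nu$. Integration by parts and Lemma 5.3 give
$$\mathbb E\big[\langle\widetilde f-f_\beta,e_\nu\rangle\,\partial_\nu\ell\big]=\langle\partial_\nu f_\beta,e_\nu\rangle=\|\chi\|^2+o(1).$$
We apply the Cauchy-Schwarz inequality to this identity and sum using (19). The indices $\nu$ and $\bar\nu$ contribute equally, so
$$\mathcal R_{n,T}\geqslant(1-\eta)\big(\|\chi\|^4-o(1)\big)\sum_{B\in\mathcal C}\ \sum_{z_\nu\in B}\frac2{2d/t_B+\mathcal I_\nu}-O(N^{-\infty}). \tag{21}$$
So far, the location of the design points has played no role.

*Step 3: choice of the variances.* Let $j_0=\lceil T/w\rceil$, so that $j_0w\sim T$. Choose $u_{\max}>0$ such that $b_i(0,u)\geqslant b_i(j_0w,0)$ for all $i$ and all $u\geqslant u_{\max}$. Let $\mathcal C$ consist of the remote cells with $|j|\leqslant j_0$ and $0\leqslant l\omega\leqslant u_{\max}$.

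Cells with $j=j_0$ are remote, and $J_{j_0}$ contains no design point. For them $\mathcal I_\nu=0$, and we put $F_B(t)=t$. Any other $J_j$ contains at most $w/\delta+1$ design points, so (12) gives $\mathcal I_\nu\leqslant(1+o(1))/(\sigma^2\delta\Delta_B)$. For these cells we put
$$F_B(t)=\frac{t\Lambda_B}{t+\Lambda_B},\qquad\Lambda_B=2\Delta_B\tau_0^2.$$
The double sum in (21) is then at least $(1-o(1))\sum_BF_B(t_B)$.

Let $\Pi$ be the maximum of $\sum_BF_B(t_B)$ under (20). This is a finite-dimensional concave program on a compact set with nonempty interior. By Lagrange duality, there is $\mu\in[0,\infty)^I$ such that, with $\underline b(B)=\sum_i\mu_i\underline b_i(B)$,
$$\Pi=\sum_i\mu_iL_i+\sum_{B\in\mathcal C}\sup_{t\geqslant0}\{F_B(t)-\underline b(B)t\}.$$
As $\Pi$ is finite, $\underline b(B)\geqslant1$ whenever $j=j_0$. Computing the other suprema gives
$$\Pi=\sum_i\mu_iL_i+\sum_{B\in\mathcal C,\ j<j_0}\Lambda_B\big(1-\underline b(B)^{1/2}\big)_+^2. \tag{22}$$

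We have $b_\mu(j_0w,u)\geqslant1$ for $|u|\leqslant u_{\max}$. By the choice of $u_{\max}$ and monotonicity in $|x|$, it follows that $b_\mu\geqslant1$ outside $[-j_0w,j_0w]\times[-u_{\max},u_{\max}]$. This has two consequences.

First, by (13), $\mu'=(j_0w/T)^{2s+2\gamma}\mu$ is admissible, and $V(\mu')\leqslant V(\mu)$.

Second, the integrand of $V(\mu)$ is even in $u$, and for $u\geqslant0$ it vanishes outside the central cells and the cells in (22). By (11), $V(\mu)$ is at most the last sum in (22) plus $o(\rho^{-2s})$.

Hence $\mathcal P_{n,T}\leqslant(1+o(1))\Pi+o(\rho^{-2s})$. With (18) and (21), we obtain
$$\liminf\mathcal R_{n,T}/\mathcal P_{n,T}\geqslant(1-\eta)\|\chi\|^4.$$
Letting $\eta\to0$ and $\|\chi\|\to1$ ends the proof. □

*Proof of Proposition 4.3.* We may assume (H2). Indeed, suppose that $2\notin I$, and let $g_0^*(u)=(1+u^2)^{-\gamma/2}$, which satisfies (H1) and (H2). The relation $f^*=f_0^*g_0^*/g^*$ defines an isomorphism of real $\mathbb L^2$ with $f\star g=f_0\star g_0$. It maps the class built from $g_0$ with small enough radii into $\mathcal F$. So lower bounds for $g_0$ transfer to $g$, up to a constant.

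(i) For $N$ larger than some $N_0$, apply Theorem 4.1. Suppose that $N\leqslant N_0$. Fix a nonzero real $C^\infty$ function $h$ supported in $(\sqrt{N_0},\sqrt{N_0}+1)$, and define $f^*=h^*/g^*$. By (H2) and (3), $f\in\mathcal F$ after multiplying $h$ by a small constant. Either $T\leqslant\sqrt{N_0}$ or $\delta\geqslant1/N_0$, so the support of $h$ contains at most $N_0+1$ design points. The Kullback divergence between the laws of the data under $f$ and under $0$ is thus bounded. Le Cam's two-point bound gives $\mathcal R_{n,T}\geqslant c$.

(ii) Let $R=n^{1/(2s+2\gamma+3)}$, and build the cells as if $T=R$, so that $\rho=R$. Let $\mathcal C$ be the set of cells contained in $[R,2R]^2$. Their number is of order $R^2/d$, so $t_B=c_0dR^{-2s-2}$ satisfies (20) for a small $c_0$.

The number of intervals $J_j$ involved is of order $R/w$. At least half of them contain at most $Cnw/R$ design points. For these,
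$$\mathcal I_\nu\leqslant CR^{-2\gamma}n/R=CR^{2s+2}.$$
Inequality (21) holds for any design. It gives the lower bound $cR^2R^{-2s-2}=cR^{-2s}$. □

*Proof of Corollary 4.2.* (i) Write $\mu=m^{-s}$. Admissibility reads $m\leqslant T^2/2$. Rescale $(x,u)$ by $\sqrt{2m}$ and use polar coordinates. By dominated convergence, as $m\to\infty$,
$$\frac{V(m^{-s})}{\sigma^2\delta}\sim\frac{(2m)^{\gamma+1}}{2\pi c_g^2}\int_0^{2\pi}|\sin\vartheta|^{2\gamma}d\vartheta\int_0^1t^{2\gamma+1}(1-t^s)^2dt=\kappa\,m^{\gamma+1}.$$
The infima in (9) and (10) both tend to zero, so their near-minimizers satisfy $m\to\infty$. The two infima are therefore equivalent, and Theorem 4.1 gives (10).

(ii) We minimize the right-hand side of (10) jointly in $(m,T)$. For a given $m$, the best choice is $T=\sqrt{2m}$. The resulting function $Lm^{-s}+\sqrt2\,\kappa\sigma^2m^{\gamma+3/2}/n$ is minimal at $m_n$, with the stated value. Taking $T=\sqrt{2m_n}$ in (i) gives the upper bound. Conversely, Proposition 4.3 (i) shows that $N\to\infty$ along any nearly optimal sequence of windows. So (i) applies to that sequence and gives the lower bound. □

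## Appendix A. Proofs of the technical lemmas

*Proof of Lemma 5.1.* By scaling, take $\tau=1$. Write $\theta=te$ with $t\geqslant0$ and $\|e\|=1$. Put $D=\max(1,\|Y\|^2)$ and $\lambda=1-1/D$, so that $\widehat\theta=\lambda Y$.

Suppose that $\|\xi\|\leqslant1$. Then $\lambda^2\|Y\|^2=\lambda(\|Y\|^2-1)\leqslant\lambda(t^2+2\langle\theta,\xi\rangle)$. Hence
$$\|\widehat\theta-\theta\|^2=\lambda^2\|Y\|^2-2\lambda(t^2+\langle\theta,\xi\rangle)+t^2\leqslant(1-\lambda)t^2=t^2/D.$$
Moreover $t\leqslant\|Y\|+1\leqslant2D$, so
$$1+t^2=\|Y\|^2+(1-\|\xi\|^2)-2t\langle\xi,e\rangle\leqslant D\big(2-\|\xi\|^2+4|\langle\xi,e\rangle|\big).$$
The loss is therefore at most $\frac{t^2}{1+t^2}\big(2-\|\xi\|^2+4|\langle\xi,e\rangle|\big)$.

If $\|\xi\|>1$, the loss is at most $4\|\xi\|^2$, because $\|\widehat\theta-Y\|\leqslant1$. We conclude by taking expectations and using
$$\mathbb E\big[(2-\|\xi\|^2)\mathbb 1_{\|\xi\|\leqslant1}\big]\leqslant2-\mathbb E\|\xi\|^2+\mathbb E\big[\|\xi\|^2\mathbb 1_{\|\xi\|>1}\big].\qquad□$$

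*Proof of Lemma 5.2.* Let $t>0$ and $p=\lfloor t\rfloor+1$. Let $\vartheta_l$ be $C^p$ functions supported in $[u_l-\omega,u_l+\omega]$, with $\sum_l|\vartheta_l|^2\leqslant1$ and $\|\vartheta_l^{(j)}\|_\infty\leqslant Cq^j$ for $j\leqslant p$. For $\phi\in\mathbb L^2$, define $\phi_l^*=\vartheta_l\phi^*$. We first prove that
$$\sum_l\int_{x^2+u_l^2\geqslant r^2}\Big(\frac{x^2+u_l^2}2\Big)^t|\phi_l(x)|^2dx\leqslant(1+o(1))\sum_kk^t|a_k(\phi)|^2+o(1)\|\phi\|^2. \tag{23}$$

Suppose first that $\phi$ is a finite Hermite sum. The Fourier transform of $(x-\mathrm iu_l)^p\phi_l$ is $(-\mathrm i)^p(\partial_u+u_l)^p(\vartheta_l\phi^*)$. With $D_l=\partial_u-(u-u_l)$, we have
$$(\partial_u+u_l)(\vartheta F)=(D_l\vartheta)F+\vartheta A_-F.$$
By induction,
$$(\partial_u+u_l)^p(\vartheta_l\phi^*)=\sum_{j=0}^p\binom pj(D_l^j\vartheta_l)\,A_-^{p-j}\phi^*.$$
The sum $\sum_l|D_l^j\vartheta_l|^2$ is at most $1$ for $j=0$, and at most $Cq^{2j}$ for $j\geqslant1$. Also, $q^{2j}(2k)^{p-j}\leqslant q^{-2j}(2k+q^4)^p$. The triangle inequality and (3) give
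$$\sum_l\int(x^2+u_l^2)^p|\phi_l(x)|^2dx\leqslant(1+C/q)\sum_k(2k+q^4)^p|a_k(\phi)|^2. \tag{24}$$
This also holds with exponent $0$ in place of $p$. By Theorem C.1, it holds with exponent $t$, and it extends to every $\phi$ by Fatou's lemma.

Now split $\phi$ according to whether $k>q^5$ or $k\leqslant q^5$. For the first part, we use (24) with exponent $t$, together with $2k+q^4\leqslant(1+1/q)2k$. For the second part, (24) with exponent $p$ bounds the left-hand side of (23) by
$$Cr^{-2(p-t)}q^{5p}\|\phi\|^2=o(1)\|\phi\|^2.$$
The triangle inequality gives (23).

*Proof of part (ii).* We use (12) in each case. For $i=1$, it suffices to note that $\sum_j\|\theta_{(j,l)}\|^2=\frac1{2\pi}\int\psi_l^2|g^*f^*|^2$. For $i=3$, apply (23) with $\phi=h$, $\vartheta_l=\psi_l$ and $t=s+\gamma$. For $i=2$, apply it with $\phi=f$, $t=s$ and
$$\vartheta_l=\psi_l\,g^*\Big/\sup_{|u-u_l|\leqslant\omega}|g^*(u)|.$$
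These multipliers are allowed, since (H1) and (H2) give $|(g^*)^{(j)}|\leqslant C|g^*|$ for $j\leqslant\lfloor s\rfloor+1$. They satisfy $\Delta_B\|\theta_B\|^2=(1+o(1))\int_{J_j}|\phi_l|^2$.

*Proof of part (i).* If $3\notin I$, the claim follows from (ii) with $i=2$. If $3\in I$, (H1) gives $R_B^{2s}\Delta_B\leqslant C(x^2+u_l^2)^{s+\gamma}$ for remote $B$ and $x\in J_j$. We then apply (23) to $h$ as above, which does not require (H2). □

*Proof of Lemma 5.3.* For a family of functions $\phi=(\phi_m)$, define
$$S[\phi]\beta(u)=\sqrt w\sum_{j,m}\beta_{(j,m)}e^{\mathrm ijwu}\phi_m(u),\qquad \varpi_m(u)=(1+w|u-v_m|)^{-2}.$$
We claim that
$$|\phi_m|\leqslant a\,\varpi_m\ \text{ for all }m\quad\Longrightarrow\quad\|S[\phi]\beta\|\leqslant Ca\|\beta\|. \tag{25}$$
Indeed, $\sum_m\varpi_m\leqslant C$, so the Cauchy-Schwarz inequality gives
$$|S[\phi]\beta(u)|^2\leqslant Ca^2w\sum_m\varpi_m(u)\Big|\sum_j\beta_{(j,m)}e^{\mathrm ijwu}\Big|^2.$$
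Integrating over successive periods of length $2\pi/w$ and using Parseval's formula proves (25).

Let $\phi_m^0(u)=\chi^*(w(u-v_m))$ and $\Theta_m(u)=g^*(v_m)/g^*(u)$, and put $\phi_m=\Theta_m\phi_m^0$. Then
$$\Big(\sum_\nu\beta_\nu e_\nu\Big)^*=S[\phi^0]\beta,\qquad f_\beta^*=S[\phi]\beta.$$
Let $p=\lfloor s\rfloor+1$. We have $\Theta_m(v_m)=1$. By (H1) and (H2), $|\Theta_m^{(k)}(u)|\leqslant C(1+|u-v_m|)^\gamma$ for $0\leqslant k\leqslant p$. Since $\chi^*$ is a Schwartz function, $|\phi_m-\phi_m^0|\leqslant Cw^{-1}\varpi_m$. Then (25) gives the first claim. With (19), it follows that
$$\|f_\beta\|\leqslant(1+C/w)\|\beta\|. \tag{26}$$

*Case $i=1$.* Repeat this argument with $\Theta_m(u)\{(1+u^2)/(1+v_m^2)\}^{s/2}$ in place of $\Theta_m$, and with coefficients $(1+v_m^2)^{s/2}\beta_\nu$. It gives
$$Q_1(f_\beta)\leqslant2\pi(1+C/w)^2\sum_\nu(1+v_m^2)^s|\beta_\nu|^2.$$

*Case $i=2$.* Put $\zeta_\nu=v_m-\mathrm ijw$, so that $|\zeta_\nu|=|z_\nu|$, and $\widetilde D_m=(u-v_m)-\partial_u$. We have $A_+(e^{\mathrm ijwu}F)=e^{\mathrm ijwu}(\zeta_\nu+\widetilde D_m)F$. Hence
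$$A_+^pf_\beta^*=\sum_{k=0}^p\binom pkS[\widetilde D^k\phi](\zeta^{p-k}\beta),\qquad|\widetilde D_m^k\phi_m|\leqslant Cw^k\varpi_m.$$
We bound the term $k=0$ by (26) and the others by (25). Since $|\zeta_\nu|\geqslant r$ on the support of $\beta$, (3) yields
$$\sum_k(2k+2)^p|a_k(f_\beta)|^2\leqslant\Big(1+\frac Cw+\frac{Cw}r\Big)^2\sum_\nu|z_\nu|^{2p}|\beta_\nu|^2.$$
By (26), the same bound holds with exponent $0$ in place of $p$. By Theorem C.1, it holds with exponent $s$. Dividing by $2^s$ gives the claim.

*Case $i=3$.* Apply the previous case with $g^*$ replaced by $1$, $s$ by $s+\gamma$, and $\beta_\nu$ by $g^*(v_m)\beta_\nu$. □

## Appendix B. Discussion of Assumption (A0)

Let $\Psi_m=\big(\delta\sum_{k=-n}^{n-1}\varphi_i(x_k)\varphi_j(x_k)\big)_{0\leqslant i,j<m}$. Assumption (A0) of Sacko (2022) requires $\lambda_{\max}(\Psi_m^{-1})\leqslant\lambda$.

**Lemma B.1.** *If $\lambda_{\max}(\Psi_m^{-1})\leqslant\lambda$, then $m\leqslant8\lambda^2T^2$.*

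*Proof.* Let $\phi$ be a real unit vector in the span of $\varphi_0,\dots,\varphi_{m-1}$. Then
$$\|\phi'\|^2+\|x\phi\|^2=\sum_k(2k+1)a_k(\phi)^2\leqslant2m,$$
so $\phi(x)^2\leqslant\|\phi\|\|\phi'\|\leqslant\sqrt{2m}$. Taking the supremum over $\phi$ gives $\sum_{j<m}\varphi_j(x)^2\leqslant\sqrt{2m}$. Hence $m/\lambda\leqslant\operatorname{tr}(\Psi_m)\leqslant2T\sqrt{2m}$. □

## Appendix C. Some inequalities

The first result is a special case of the interpolation theorem of Stein and Weiss (1958).

**Theorem C.1.** *Let $S$ be a linear map from finitely supported complex sequences to measurable functions on a $\sigma$-finite measure space. Let $W$ and $(w_k)$ be positive weights. If*
$$\int W^t|S\beta|^2\leqslant C_0\sum_kw_k^t|\beta_k|^2\quad\text{for all }\beta$$
*holds for $t=0$ and $t=p$, then it holds for all $t\in[0,p]$ with the same $C_0$.*

The second is Theorem 1.1 of Klein and Rio (2005), applied to a countable dense set of linear forms of norm one.

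**Theorem C.2.** *Let $Z$ be a finite sum of independent centered random elements of a separable real Hilbert space, each of norm at most $M_1$. Suppose that $\sup_{\|e\|=1}\mathbb E\langle Z,e\rangle^2\leqslant v$. Then, for all $x>0$,*
$$\mathbb P\big(\|Z\|\geqslant\mathbb E\|Z\|+x\big)\leqslant\exp\Big(-\frac{x^2}{2v+4M_1\mathbb E\|Z\|+3M_1x}\Big).$$
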